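\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Discrete-Valued Control of Analytic Semigroup Systems with Finitely Many Inputs by Sum-of-Absolute-Values Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sum-of-absolute-values (SOAV) optimal control of linear plants that are governed by an analytic semigroup on a Banach space, have finitely many inputs, and must meet an exact terminal condition. For finite-dimensional single-input plants and a cost without flat pieces, Ikeda, Nagahara and Ono showed that controllability and a nonsingular state matrix make the optimal control discrete-valued. For such costs we give a condition that is necessary and sufficient in the whole class. The optimal controls are discrete-valued for all feasible end points if and only if the input vectors lie in the closed span of generalized eigenvectors whose eigenvalues, repeated by order, are nonzero and satisfy $\sum 1/|\lambda|<\infty$. The optimal control is then unique, and nearly optimal controls are close to it in $L^1$, uniformly in the end points. The condition holds whenever the generator is invertible and the plant is null controllable in some time. Under strict feasibility in addition, the switchings can accumulate only at the final time. Examples include boundary control of the heat equation and show that analyticity cannot be omitted.
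\end{abstract}

\section{Introduction}
A discrete-valued control draws its values from a finite alphabet. Such controls suit valves, staged heaters and power converters, and their amplitudes can be sent over a network without rounding. Many of the plants driven in this way, such as thermal and diffusion processes, have a few actuators and an infinite-dimensional state.

A convex design method was introduced by Ikeda, Nagahara and Ono \cite{INO}. Extending $L^1$ optimal control \cite{NQN}, they minimize a weighted sum of the $L^1$ distances from the control to the letters of the alphabet. This is the {\em sum-of-absolute-values} (SOAV) cost. Their main theorem \cite[Theorem 2]{INO} concerns a finite-dimensional single-input plant $\dot x=Ax+Bu$ and a symmetric alphabet. If $(A,B)$ is controllable and $A$ is nonsingular, then an optimal control is either discrete-valued or confined to an interval on which the integrand of the cost is flat. There is no such interval when $0$ is a letter.

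Later work has gone in several directions. Biccari and Zuazua \cite{BZ} construct multilevel controls by duality, and Arenas-Uribe {\em et al.}\ \cite{APH} treat time-varying plants under a normality assumption. Both papers are finite-dimensional. The multi-bang method of Clason and Kunisch \cite{CK} applies to elliptic tracking problems, but leaves an exceptional set on which the control need not be discrete. Closest to our setting, Ikeda and Nagahara \cite{IN} give a sufficient condition for $L^1$ optimal controls of infinite-dimensional plants to take the values $0,\pm1$. There, however, $A$ is bounded and the terminal condition is replaced by a quadratic penalty.

Exact terminal conditions for parabolic plants have been studied in time-optimal control. Mizel and Seidman \cite{MS} derive the bang-bang property from controllability on measurable sets of times. Wang and Zhang \cite{WZ} obtain such controllability for analytic semigroups. They assume null controllability in every small time $\tau$, with cost at most $\exp(d/\tau^k)$. These results concern saturated controls and not intermediate levels.

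Here we determine exactly when the conclusion of \cite{INO} holds for all end points, for every plant with an analytic semigroup and finitely many inputs. We assume no self-adjointness, eigenvector basis, spectral gap or controllability. If the integrand has no flat piece, discreteness is equivalent to a M\"untz-type condition $\sum1/|\lambda_k|<\infty$ on the modes that carry $B$ (Theorem~\ref{th:main}). This condition also yields uniqueness and a uniform estimate for nearly optimal controls (Theorem~\ref{th:unique}). With strict feasibility, it yields finitely many switchings before any time $T'<T$, where $T$ is the horizon (Theorem~\ref{th:switch}). The latter theorem allows flat pieces, and it contains both alternatives of \cite[Theorem 2]{INO}.

As a consequence, the hypotheses of \cite{INO} remain sufficient in this class if ``controllable'' is read as ``null controllable in some time'' (Theorem~\ref{th:null}). Approximate controllability is not enough. We also find an effect that is absent in finite dimensions. Suppose that a single-input plant is null controllable in every time and has infinitely many real modes, and that $0$ is an interior letter. Then nonsingularity is not needed for steering to the origin (Theorem~\ref{th:singular}).

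The proof in \cite{INO} rests on the minimum principle. With infinitely many terminal constraints a costate need not exist, so we argue differently. For sufficiency we perturb the control on a measurable set, as in \cite{MS}. The perturbation must fix the terminal state and have a nonzero integral, and we obtain it from an estimate of the type due to Borwein and Erd\'elyi \cite{BE}. For necessity we show that discreteness forces $(sI-A)^{-1}B$ to be meromorphic, and that the principal parts at its poles span $B$. This step borrows an idea from the theory of mean periodic functions \cite{Kah}.

Section~\ref{sec:math} collects the tools. Section~\ref{sec:problem} states the problem and treats existence, discreteness, uniqueness and switchings. Section~\ref{sec:null} is devoted to null controllable plants, and Section~\ref{sec:num} to finite-dimensional approximation. Examples and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}. The lemmas are proved in the appendices.

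\section{Mathematical preliminaries}
\label{sec:math}
We first fix notation and list the known results that we use.

The Lebesgue measure of $E\subset\R$ is $|E|$, and $e_1,\dots,e_m$ is the standard basis of $\R^m$. For $u:[0,T]\to\R^m$ we put $\|u\|_1\triangleq\sum_j\int_0^T|u_j|\,dt$. Controls that agree almost everywhere (a.e.)\ are identified.

Throughout, $X$ is a real Banach space, complexified when spectra are discussed. The operator $A$, with domain $\mathcal D(A)$, generates a strongly continuous {\em analytic} semigroup $e^{tA}$ on $X$. Thus \cite[Sec.~II.4]{EN} there are $\omega\ge0$, $\theta\in(\pi/2,\pi)$ and $M>0$ such that
\begin{equation}
\|(sI-A)^{-1}\|\le\frac{M}{|s-\omega|},\quad s\ne\omega,\ |\arg(s-\omega)|\le\theta .
\label{eq:resolvent}
\end{equation}
With $\kappa\triangleq1/|\cos\theta|$, every $\lambda$ in the spectrum $\sigma(A)$ satisfies
\begin{equation}
\re z\ge1,\quad |z|\le\kappa\re z,\quad\text{where } z=\omega+1-\lambda .
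\label{eq:sector}
\end{equation}
For $t>0$ the operator $e^{tA}$ maps $X$ into $\mathcal D(A)$, and it is injective because orbits are analytic. Every matrix generates an analytic semigroup.

An {\em exponential polynomial} with exponents $\lambda_1,\dots,\lambda_n\in\C$, repetitions allowed, is a solution of $\prod_{k\le n}(d/dt-\lambda_k)f=0$. It is a sum of {\em terms} $p(t)e^{\lambda t}$, one for each distinct exponent, where $p$ is a polynomial. For a finite or infinite sequence $\Lambda=(\lambda_k)$, let $\mathcal E(\Lambda)$ be the union over $n$ of these solution spaces.

Let $f$ have at most $n$ exponents, all with $|\re\lambda_k|\le R$. Let $F$ be a subset of positive measure of a bounded interval $I$. Nazarov's inequality \cite{Naz} states that
\[
\sup_I|f|\le e^{R|I|}\bigl(c_0|I|/|F|\bigr)^{n-1}\sup_F|f|
\]
with an absolute constant $c_0\ge1$. It is usually stated for distinct exponents. Repeated ones follow by approximating $t^le^{\lambda t}$ uniformly on $I$ by finite differences in $\lambda$ (see also \cite{CL}). On at least half of $F$, $|f|$ is at most twice its mean over $F$. Hence
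\begin{equation}
\sup_I|f|\le e^{R|I|}\Bigl(\frac{2c_0|I|}{|F|}\Bigr)^{n}\frac1{|I|}\int_F|f|\,dt .
\label{eq:nazarov}
\end{equation}

We also need three classical facts \cite{Lev}.
\begin{enumerate}
\item[(F1)] The zeros $z_k$ of a bounded nonzero holomorphic function on $\re z>0$, counted with multiplicity, satisfy $\sum\re z_k/(1+|z_k|^2)<\infty$.
\item[(F2)] If a quotient of entire functions of order at most one is entire, then its order is at most one.
\item[(F3)] An entire function of order at most one that is bounded outside a sector of opening less than $\pi$ is constant.
\end{enumerate}

\section{Discrete-valued Control Problem}
\label{sec:problem}
The plant is
\begin{equation}
\dot x(t)=Ax(t)+Bu(t),\quad x(t)\in X,\ u(t)\in\R^m,
\label{eq:plant}
\end{equation}
where $B=[b_1,\dots,b_m]$ and $b_j\in X$. This covers boundary control. Indeed, if the $b_j$ lie only in the extrapolation space $X_{-1}$, we take $X_{-1}$ as the state space. The semigroup is analytic there, and the domain of its generator is the original space \cite[Sec.~II.5]{EN}.

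Fix $T>0$. An integrable input $u$ {\em steers $\xi$ to $\eta$ at time $T$} if
\[
e^{TA}\xi+\Phi u=\eta,\qquad \Phi u\triangleq\int_0^Te^{(T-t)A}Bu(t)\,dt .
\]
The alphabet is $\U\triangleq\{r_1,\dots,r_K\}$, where $K\ge2$ and $r_1<\dots<r_K$. Let $\mathcal C$ be the set of measurable $u:[0,T]\to[r_1,r_K]^m$. The {\em feasible controls} are the $u\in\mathcal C$ that steer $\xi$ to $\eta$. They form a set $\mathcal U(\xi,\eta)$, and the pair $(\xi,\eta)$ is {\em feasible} if this set is nonempty. Given weights $w_1,\dots,w_K>0$, the SOAV cost is
\[
J(u)\triangleq\sum_{j=1}^m\int_0^TL(u_j(t))\,dt,\quad L(v)\triangleq\sum_{i=1}^Kw_i|v-r_i| .
\]

\begin{problem}[SOAV optimal control]
\label{prob}
Given a feasible pair $(\xi,\eta)$, minimize $J(u)$ over $\mathcal U(\xi,\eta)$.
\end{problem}

We write $V(\xi,\eta)$ for the optimal value. The slope of $L$ on $[r_k,r_{k+1}]$ is
\[
a_k\triangleq\sum_{i\le k}w_i-\sum_{i>k}w_i,\qquad a_1<\dots<a_{K-1}.
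\]
Put $a_*\triangleq\min_k|a_k|$, so that $a_*>0$ means that $L$ has no flat piece. This holds for the symmetric cost of \cite{INO} when $0\in\U$. For any alphabet it can be arranged by choosing integer weights with an odd sum. It is also needed for discreteness at all end points, since a constant control inside a flat piece minimizes $J$ over $\mathcal C$.

\subsection{Existence}
\begin{theorem}[existence]
\label{th:exist}
Problem~\ref{prob} has a solution for every feasible pair.
\end{theorem}
\begin{IEEEproof}
The set $\mathcal C$ is weakly compact in $L^2$. The map $\Phi$ is bounded and linear on $L^2$, so $\mathcal U(\xi,\eta)$ is weakly closed. The cost $J$ is convex and continuous, hence weakly lower semi-continuous.
\end{IEEEproof}

\subsection{Discreteness of SOAV optimal control}
Our criterion has a dynamic form and a spectral form.

\begin{definition}[rest-to-rest input]
An input $v\in L^1(0,\tau;\R^m)$ is {\em rest-to-rest on $[0,\tau]$} if it steers $0$ to $0$ at time $\tau$.
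\end{definition}

\begin{definition}[M\"untz condition]
A finite or infinite sequence $\Lambda=(\lambda_k)$ in $\C$, repetitions allowed, {\em carries $B$} if every $b_j$ belongs to
\[
X_\Lambda\triangleq\overline{\bigcup_n\ker\prod_{k\le n}(A-\lambda_kI)} .
\]
The plant satisfies the {\em M\"untz condition} if $B$ is carried by a sequence of nonzero numbers with
\[
\sum_k\frac1{|\lambda_k|}<\infty .
\]
\end{definition}

Deleting the $\lambda_k$ that are not eigenvalues does not change $X_\Lambda$, so we always take carrying sequences in $\sigma(A)$. In finite dimensions, the M\"untz condition says that $A$ is nonsingular on the controllable subspace.

Three lemmas lead to the main theorem. The first passes from inputs to the spectrum.

\begin{lemma}
\label{lem:spectral}
Suppose that, for some $\tau>0$, the integrals $\int_0^\tau v\,dt$ of the rest-to-rest inputs on $[0,\tau]$ span $\R^m$. Then the M\"untz condition holds.
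\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:spectral}.
\end{IEEEproof}

\begin{lemma}
\label{lem:muntz}
Let $\Lambda$ be a sequence in $\sigma(A)$ with $\sum1/(1+|\lambda_k|)<\infty$.
\begin{enumerate}
\item[(a)] Suppose $0\notin\Lambda$. For each $\mu>0$ there is $C(\mu)>0$ such that
\[
|c|\le C(\mu)\int_E|c+f(t)|\,dt
\]
for all $c\in\C$, all $f\in\mathcal E(\Lambda)$ and all measurable $E\subset[0,T]$ with $|E|\ge\mu$.
\item[(b)] For $\varepsilon>0$ and $T'>2\varepsilon$ there is $C>0$ such that
\[
|f(t+y)|\le C\int_0^\varepsilon|f(s)|\,ds
\]
for all $f\in\mathcal E(\Lambda)$, all $t\in[2\varepsilon,T']$ and all $y\in\C$ with $|y|\le\varepsilon/(64\kappa)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:muntz}.
\end{IEEEproof}

For distinct real exponents, estimates of type (a) are due to Borwein and Erd\'elyi \cite{BE}, and those of type (b) go back to Clarkson, Erd\H{o}s and Schwartz (see \cite{Sch}). We include a proof because we need complex and repeated exponents. It combines \eqref{eq:nazarov} with the iteration of Lebeau and Robbiano \cite{LR}. Micu, Roventa and Tucsnak \cite{MRT} used this combination for the heat equation.

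\begin{lemma}
\label{lem:input}
Assume the M\"untz condition. For each $\mu>0$ there is $C(\mu)>0$ with the following property. For every measurable $E\subset[0,T]$ with $|E|\ge\mu$, there is a measurable real function $v$ that vanishes outside $E$ and satisfies
\[
|v|\le C(\mu),\quad\int_0^Tv\,dt=1,\quad\Phi(ve_j)=0\ \text{ for all }j .
\]
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:input}.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}[discreteness]
\label{th:main}
Assume $a_*>0$ and fix $T>0$. The following statements about the plant \eqref{eq:plant} are equivalent.
\begin{enumerate}
\item[(i)] For every feasible pair $(\xi,\eta)$, every SOAV optimal control takes its values in $\U^m$ a.e.
\item[(ii)] For some $\tau>0$, the integrals of the rest-to-rest inputs on $[0,\tau]$ span $\R^m$.
\item[(iii)] The M\"untz condition holds.
\end{enumerate}
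In particular, as long as $a_*>0$, the validity of (i) does not depend on the horizon, the alphabet or the weights.
\end{theorem}
\begin{IEEEproof}
(i)$\Rightarrow$(ii). Suppose that (ii) fails. Then some nonzero $y\in\R^m$ is orthogonal to the integral of every rest-to-rest input on $[0,T]$. Choose $j$ with $y_j\ne0$, and scale $y$ so that $y_j=a_1$. The point $c_j\triangleq(r_1+r_2)/2$ minimizes $L(v)-y_jv$ on $[r_1,r_K]$. For $i\ne j$, let $c_i$ minimize $L(v)-y_iv$ on that interval.

Regard $c$ as a constant control, and take $\xi=0$ and $\eta=\Phi c$. For any feasible $u$ the input $u-c$ is rest-to-rest. Therefore
\begin{multline*}
J(u)-J(c)\\
=\sum_i\int_0^T\bigl[L(u_i)-y_iu_i-L(c_i)+y_ic_i\bigr]dt\ge0 .
\end{multline*}
Thus $c$ is optimal although $c_j\notin\U$, and (i) fails.

(ii)$\Rightarrow$(iii). This is Lemma~\ref{lem:spectral}.

(iii)$\Rightarrow$(i). Let $u$ be feasible. Suppose that for some $j$, $k$ and $\delta,\mu>0$,
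\begin{equation}
r_k+\delta\le u_j\le r_{k+1}-\delta\ \text{ on a set $E$ with }|E|\ge\mu .
\label{eq:gap}
\end{equation}
Take $v$ from Lemma~\ref{lem:input} and put
\[
\tilde u\triangleq u-\sgn(a_k)\frac{\delta}{C(\mu)}\,ve_j .
\]
Then $\Phi\tilde u=\Phi u$. Moreover $\tilde u=u$ outside $E$, and $\tilde u_j\in[r_k,r_{k+1}]$ on $E$. So $\tilde u$ is feasible, and $J(\tilde u)=J(u)-|a_k|\delta/C(\mu)$. Hence \eqref{eq:gap} implies
\begin{equation}
J(u)-V(\xi,\eta)\ge\frac{a_*\delta}{C(\mu)}>0 .
\label{eq:descent}
\end{equation}
A feasible control that is not $\U^m$-valued a.e.\ satisfies \eqref{eq:gap} for some $j,k,\delta,\mu$. It is therefore not optimal.
\end{IEEEproof}

The bound \eqref{eq:descent} does not involve the end points. This gives a uniform version of uniqueness.

\begin{theorem}[uniqueness]
\label{th:unique}
Assume $a_*>0$ and the M\"untz condition. Then each feasible pair has exactly one SOAV optimal control $u^*$. Moreover, for every $\varepsilon>0$ there is $\delta_0>0$, independent of $(\xi,\eta)$, such that every feasible $u$ with $J(u)<V(\xi,\eta)+\delta_0$ satisfies $\|u-u^*\|_1\le\varepsilon$.
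\end{theorem}
\begin{IEEEproof}
Let $u^*$ be any optimal control, and let $u$ be feasible with $\|u-u^*\|_1>\varepsilon$. Put
\[
\rho\triangleq r_K-r_1,\quad\alpha\triangleq\frac{\min_k(r_{k+1}-r_k)}{2\rho},\quad\varepsilon'\triangleq\frac{\varepsilon}{2mT}.
\]
For some $j$ we have $\int_0^T|u_j-u_j^*|\,dt>\varepsilon/m$. The set $G$ on which $|u_j-u_j^*|\ge\varepsilon'$ then has measure at least $\varepsilon/(2m\rho)$.

The control $\bar u\triangleq u^*+\alpha(u-u^*)$ is feasible. By Theorem~\ref{th:main} and the choice of $\alpha$, the value $u_j^*(t)$ is a letter nearest to $\bar u_j(t)$. So on $G$ the distance from $\bar u_j$ to $\U$ is at least $\alpha\varepsilon'$. It follows that $\bar u$ satisfies \eqref{eq:gap} for some $k$, with $\delta=\alpha\varepsilon'$ and $\mu=\varepsilon/(2m\rho K)$. Convexity and \eqref{eq:descent} give
\[
\alpha\bigl(J(u)-V(\xi,\eta)\bigr)\ge J(\bar u)-V(\xi,\eta)\ge\frac{a_*\alpha\varepsilon'}{C(\mu)} .
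\]
Thus $\delta_0\triangleq a_*\varepsilon'/C(\mu)$ has the required property. Taking $u$ optimal and $\varepsilon$ arbitrary proves uniqueness.
\end{IEEEproof}

\subsection{Number of switchings}
So far the optimal control is only known to be measurable. Under a strict feasibility assumption we show that it is piecewise constant away from the final time. The switching function is obtained as an analytic limit of adjoint outputs. A similar use of analyticity appears in \cite{CES}. Flat pieces and the eigenvalue $0$ are allowed here.

\begin{theorem}[number of switchings]
\label{th:switch}
Suppose that $B$ is carried by a sequence $\Lambda$ with $\sum1/(1+|\lambda_k|)<\infty$, and let $(\xi,\eta)$ be feasible. Suppose also that some integrable input $u^0$ steers $\xi$ to $\eta$ and satisfies
\begin{equation}
u^0(t)\in[r_1+\delta,r_K-\delta]^m,\quad t\in[T-\varepsilon,T],
\label{eq:slater}
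\end{equation}
for some $\delta>0$ and $\varepsilon\in(0,T]$, with $\varepsilon=T$ if $m\ge2$. Then each component $u_j^*$ of an SOAV optimal control has at least one of the following properties.
\begin{enumerate}
\item[(a)] It is $\U$-valued and has finitely many switchings on $[0,T']$ for every $T'<T$.
\item[(b)] It lies a.e.\ in a single interval $[r_k,r_{k+1}]$, and either $a_k=0$ or $0\in\Lambda$.
\end{enumerate}
In particular, (a) holds if $a_*>0$ and $0\notin\Lambda$.
\end{theorem}
\begin{IEEEproof}
The set $\{(\Phi u,c):u\in\mathcal C,\ c\ge J(u)\}$ is convex. It is closed in $X\times\R$ by the compactness used in Theorem~\ref{th:exist}. For $l=1,2,\dots$ we separate it strictly from the point $(\Phi u^*,J(u^*)-1/l)$. Testing at $(\Phi u^*,J(u^*))$ shows that the coefficient of $c$ is positive, so we normalize it to $1$. This gives $\varphi_l\in X^*$ such that the functions $q^l_j(t)\triangleq-\langle\varphi_l,e^{(T-t)A}b_j\rangle$ satisfy
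\begin{equation}
\int_0^Tq^l\cdot(u-u^*)\,dt\le J(u)-J(u^*)+\frac1l,\quad u\in\mathcal C .
\label{eq:dual}
\end{equation}

Since $b_j\in X_\Lambda$, the function $t\mapsto q^l_j(T-t)$ is a limit of elements of $\mathcal E(\Lambda)$, uniformly on bounded subsets of $[0,\infty)$. Applying Lemma~\ref{lem:muntz}(b) to differences of these elements, we see that it has a holomorphic extension obeying the same bound. Montel's theorem and a diagonal argument now give the following fact. Any sequence of scalar multiples of the $q^l$ that is bounded in $L^1(0,T)$ has a subsequence that converges, locally uniformly on $(-\infty,T)$, to a real-analytic function.

In \eqref{eq:dual}, take $u=u^*$ on $[0,T-\varepsilon)$ and $u_j=u^0_j+\delta\sgn q^l_j$ on $[T-\varepsilon,T]$. We have $\int_0^Tq^l\cdot(u^0-u^*)\,dt=0$, because $\Phi u^0=\Phi u^*$. Also $J$ is bounded on $\mathcal C$. Hence
\[
\delta\sum_j\int_{T-\varepsilon}^T|q^l_j|\,dt\le C+\int_0^{T-\varepsilon}q^l\cdot(u^0-u^*)\,dt
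\]
with $C$ independent of $l$. If $\varepsilon=T$, then $\|q^l\|_1$ is bounded. Otherwise $m=1$, and for some constant $C'$,
\begin{equation}
\|q^l\|_1\le C'\Bigl(1+\max_{[0,T-\varepsilon]}|q^l|\Bigr).
\label{eq:qbound}
\end{equation}

Suppose first that $\|q^l\|_1$ is bounded, and let $q$ be an analytic limit of a subsequence. We pass to the limit in \eqref{eq:dual} for those $u$ that equal $u^*$ near $T$. This shows that $u_j^*(t)$ minimizes $L(v)-q_j(t)v$ over $[r_1,r_K]$ for almost every $t$. With $a_0\triangleq-\infty$ and $a_K\triangleq\infty$, we obtain
\begin{align*}
u_j^*(t)&=r_k&&\text{if }a_{k-1}<q_j(t)<a_k,\\
u_j^*(t)&\in[r_k,r_{k+1}]&&\text{if }q_j(t)=a_k .
\end{align*}
If $q_j$ is not identically equal to one of the slopes, it takes each slope finitely often on $[0,T']$, and (a) holds. If $q_j\equiv a_k$, then $u_j^*$ lies in $[r_k,r_{k+1}]$. When $0\notin\Lambda$ the M\"untz condition holds, and we take $v$ from Lemma~\ref{lem:input} with $E=[0,T/2]$. Then $\int_0^T q^l_jv\,dt=0$ for all $l$, so $a_k=\int_0^T q_jv\,dt=0$. Thus (b) holds.

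Suppose next that $\|q^l\|_1\to\infty$ along a subsequence, so that $m=1$ and $\varepsilon<T$. A further subsequence of $q^l/\|q^l\|_1$ has an analytic limit $q$, and $q\not\equiv0$ by \eqref{eq:qbound}. Divide \eqref{eq:dual} by $\|q^l\|_1$ and pass to the limit as before. We find that $u^*=r_K$ where $q>0$ and $u^*=r_1$ where $q<0$. Hence (a) holds.
\end{IEEEproof}

For a controllable finite-dimensional single-input plant, \eqref{eq:slater} can always be met, because $u^0$ is unconstrained before $T-\varepsilon$. If $A$ is also nonsingular, its eigenvalues carry $B$ and do not include $0$. Theorem~\ref{th:switch} then gives the two alternatives of \cite[Theorem 2]{INO}. We do not obtain an explicit count such as the one in \cite[Theorem 5]{INO}. In infinite dimensions the total number of switchings can be infinite, as the next section shows.

\section{Null controllable plants}
\label{sec:null}
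We call \eqref{eq:plant} {\em null controllable in time $\tau$} if every $\xi\in\mathcal D(A)$ can be steered to $0$ at time $\tau$ by an integrable input. Every $\xi\in X$ can then be steered to $0$ at any later time, after a short period of free motion.

The next theorem needs no information about eigenvectors or control costs. It covers plants whose minimal null control time is positive, such as those in \cite{ABGT}.

\begin{theorem}[nonsingular plants]
\label{th:null}
Suppose that \eqref{eq:plant} is null controllable in some time $\tau$ and that $A:\mathcal D(A)\to X$ is onto. Then the M\"untz condition holds. Consequently, if $a_*>0$, the SOAV optimal control is unique and $\U^m$-valued for every $T>0$ and every feasible pair.
\end{theorem}
\begin{IEEEproof}
Fix $j$ and choose $\xi\in\mathcal D(A)$ with $A\xi=-b_j$. This state is an equilibrium for the constant input $e_j$. Let $u$ steer $\xi$ to $0$ at time $\tau$, with state $x$. Extend $(x,u)$ by $(\xi,e_j)$ for $t<0$ and by $(0,0)$ for $t>\tau$. The result is a trajectory on the whole line.

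The input $v(t)\triangleq u(t-1)-u(t)$ produces the state $x(t-1)-x(t)$, which vanishes at $t=0$ and at $t=\tau+1$. So $v$ is rest-to-rest on $[0,\tau+1]$, and
\[
\int_0^{\tau+1}v\,dt=\int_{-1}^0u\,dt=e_j .
\]
Now apply Lemma~\ref{lem:spectral} and Theorems~\ref{th:main} and~\ref{th:unique}.
\end{IEEEproof}

The target in \cite{INO} is the origin. Even for this target, nonsingularity cannot be dropped in finite dimensions. For $\dot x=u$, for instance, Jensen's inequality shows that a constant feasible control is optimal. Infinitely many real modes change the picture.

\begin{theorem}[possibly singular plants]
\label{th:singular}
Let $m=1$, $0\in\U$ and $r_1<0<r_K$. Suppose that \eqref{eq:plant} is null controllable in every time $\tau>0$, and that the adjoint $A^*$ has a sequence of real eigenvalues tending to $-\infty$. Then, whenever $(\xi,0)$ is feasible, the SOAV optimal control is unique and $\U$-valued. It has finitely many switchings on $[0,T']$ for each $T'<T$. If $\xi\ne0$, it has infinitely many switchings on $[0,T]$.
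\end{theorem}
\begin{IEEEproof}
Multiplying states and inputs by $e^{-(\omega+1)t}$ shows that $(A-(\omega+1)I,B)$ is null controllable. Its generator is onto, so it satisfies the M\"untz condition by Theorem~\ref{th:null}. Shifting back, we obtain a sequence with $\sum1/(1+|\lambda_k|)<\infty$ that carries $B$. An input that reaches $0$ at time $T/2$ and then vanishes satisfies \eqref{eq:slater}. Hence Theorem~\ref{th:switch} applies.

Let $A^*\varphi_i=-\mu_i\varphi_i$, with $\varphi_i\ne0$ and $0<\mu_i\to\infty$. If $u$ steers $\xi$ to $0$ at time $\tau$, then
\begin{equation}
\langle\varphi_i,\xi\rangle=-\langle\varphi_i,b_1\rangle\int_0^\tau e^{\mu_it}u(t)\,dt .
\label{eq:moment}
\end{equation}
Every state can be steered to $0$, so $\langle\varphi_i,b_1\rangle\ne0$.

Let $u\ne0$ be feasible, and let $t_1\in(0,T]$ be the least time after which $u$ vanishes a.e. We claim that $u$ takes both signs on $(t_0,t_1)$ for every $t_0\in(0,t_1)$. Let $\bar u$ steer $\xi$ to $0$ at time $t_0$. By \eqref{eq:moment},
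\[
\int_{t_0}^{t_1}e^{\mu_it}u\,dt=\int_0^{t_0}e^{\mu_it}(\bar u-u)\,dt=O(e^{\mu_it_0}).
\]
If $u\ge0$ or $u\le0$ a.e.\ on $(t_0,t_1)$, the left side has modulus at least $e^{\mu_it_2}\int_{t_2}^{t_1}|u|\,dt$, where $t_2\triangleq(t_0+t_1)/2$. The last integral is positive, so this is impossible for large $i$. The claim follows.

Since $0\in\U$, no interval $[r_k,r_{k+1}]$ contains numbers of both signs. A nonzero optimal control therefore has property (a) of Theorem~\ref{th:switch}, and by the claim it switches infinitely often. The zero control also has property (a). It is feasible only for $\xi=0$, because $e^{TA}$ is injective.

Finally, let $u$ and $u^*$ be optimal, and take $\alpha$ as in the proof of Theorem~\ref{th:unique}. The control $u^*+\alpha(u-u^*)$ is optimal and lies outside $\U$ wherever $u\ne u^*$. Hence $u=u^*$ a.e.
\end{IEEEproof}

\section{Numerical Optimization}
\label{sec:num}
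A computation can enforce only finitely many terminal constraints. Let $\varphi_1,\varphi_2,\ldots\in X^*$ separate the points of $X$, and let $u^n$ minimize $J$ over $\mathcal C$ subject to
\[
\langle\varphi_i,e^{TA}\xi+\Phi u-\eta\rangle=0,\quad i=1,\dots,n .
\]
When the $\varphi_i$ are modal coordinates, this is a finite-dimensional SOAV problem of the kind solved numerically in \cite{INO}. Discreteness turns weak convergence of $u^n$ into strong convergence, by a standard extremality argument (cf.\ \cite{Vis}).

\begin{theorem}[convergence]
Suppose that Problem~\ref{prob} has a unique solution $u^*$ and that $u^*$ is $\U^m$-valued. Then $\|u^n-u^*\|_1\to0$.
\end{theorem}
\begin{IEEEproof}
We have $J(u^n)\le J(u^*)$. Each weak limit point of $(u^n)$ in $L^2$ satisfies all the constraints, and so it is optimal. Thus $u^n\to u^*$ weakly. Put $s_k\triangleq\sum_{i<k}w_i-\sum_{i>k}w_i$. Convexity of the summands of $L$ gives
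\[
L(v)-L(r_k)-s_k(v-r_k)\ge w_k|v-r_k| .
\]
Define $p_j(t)\triangleq s_k$ where $u_j^*(t)=r_k$. Integration yields
\[
\Bigl(\min_kw_k\Bigr)\|u^n-u^*\|_1\le-\int_0^Tp\cdot(u^n-u^*)\,dt ,
\]
and the right side tends to $0$.
\end{IEEEproof}

\section{Examples}
\label{sec:example}
We assume $a_*>0$ in this section. Suppose that $A$ is self-adjoint with an orthonormal basis of eigenvectors. Then $X_\Lambda$ is the closed sum of the eigenspaces that belong to $\Lambda$. Consider the distinct eigenvalues whose eigenspaces are not orthogonal to the range of $B$. The M\"untz condition says that they are nonzero and satisfy $\sum1/|\lambda|<\infty$.

\subsubsection{Heated rod}
Consider $x_t=x_{yy}$ on $0<y<\pi$, with $x(t,0)=u(t)$ and $x(t,\pi)=0$. The coefficients $x_k\triangleq\int_0^\pi x\sin ky\,dy$ obey
\[
\dot x_k=-k^2x_k+ku,\quad k\ge1 .
\]
Take as $X$ the space of sequences with $\sum x_k^2/(1+k)^4<\infty$. Since $\sum k^{-2}<\infty$, every feasible transfer has a unique SOAV optimal control, and this control is $\U$-valued.

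With the flux conditions $-x_y(t,0)=u(t)$ and $x_y(t,\pi)=0$, the cosine coefficients obey $\dot x_k=-k^2x_k+u$ for $k\ge0$. The eigenvalue $0$ is now excited. By Theorem~\ref{th:main}, some transfer has an optimal control that is not discrete-valued. However, both rods are null controllable in every time \cite{FR}. If $0$ is an interior letter, Theorem~\ref{th:singular} shows that all their optimal transfers to the origin are discrete-valued.

\subsubsection{Role of controllability}
On $X=\ell^2$, let $\dot x_k=-k^px_k+\beta_ku$ for $k\ge1$, where $p>0$, $(\beta_k)\in\ell^2$ and all $\beta_k\ne0$. The plant is approximately controllable and $A$ is invertible. Yet statement (i) of Theorem~\ref{th:main} holds only for $p>1$. The same threshold is known for null controllability of fractional diffusion \cite{MZ}.

Null controllability is not necessary for (i), however. Take $p=2$ and $\beta_k=e^{-k^3}$. Then (i) holds, while \eqref{eq:moment} shows that the state $\xi_k=k^{-4}$ cannot be steered to $0$ in any time.

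\subsubsection{Role of analyticity}
Consider $x_t+x_y=0$ on $0<y<1$, with $x(t,0)=-x(t,1)+u(t)$. Its semigroup is not analytic. The generator has spectrum $\{(2k+1)\pi\mathrm i:k\in\mathbb Z\}$ and is invertible. The input $u(t)=x(t,1)$ steers every state in $L^2(0,1)$ to $0$ at time $1$.

Let $T$ be a positive integer and $\xi\equiv1/2$. Following the characteristics, we find that $x(T)=0$ if and only if
\[
\sum_{l=0}^{T-1}(-1)^lu(t+l)=\frac12\quad\text{for a.e. }t\in(0,1).
\]
For $\U=\{-1,0,1\}$ the pair $(\xi,0)$ is feasible, but no feasible control is $\U$-valued. So Theorem~\ref{th:null} fails for general strongly continuous semigroups.

\section{Conclusion}
\label{sec:conclusion}
For analytic semigroup systems with finitely many inputs and a cost without flat pieces, SOAV optimal controls are discrete-valued at all feasible end points exactly when the M\"untz condition holds. The same condition gives uniqueness, a uniform estimate for nearly optimal controls and, under strict feasibility, finitely many switchings away from the final time. It is satisfied by every null controllable plant of this class with an invertible generator. We have not estimated how fast the switchings accumulate, and we have not treated model predictive control in this setting.

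\appendices
\section{Proof of Lemma \ref{lem:spectral}}
\label{app:spectral}
Choose rest-to-rest inputs $v^1,\dots,v^m$ on $[0,\tau]$ with $\int_0^\tau v^j\,dt=e_j$. Let $x^j$ be the state that $v^j$ produces from $0$, and extend both by zero after $\tau$. Their Laplace transforms $\hat v^j$ and $\hat x^j$ are entire of exponential type, and $\hat x^j(s)=(sI-A)^{-1}B\hat v^j(s)$ for $\re s>\omega$. Put
\begin{gather*}
W\triangleq[\hat v^1,\dots,\hat v^m],\qquad d\triangleq\det W,\\
N\triangleq[\hat x^1,\dots,\hat x^m]\adj W .
\end{gather*}
Then $d(0)=1$, and for $\re s>\omega$,
\begin{equation}
(sI-A)N(s)=d(s)B .
\label{eq:factor}
\end{equation}
For these $s$, the columns of the entire function $(N(s),\,sN(s)-d(s)B)$ lie in the graph of $A$, which is a closed subspace. By the Hahn--Banach and identity theorems they lie there for all $s$. So \eqref{eq:factor} holds on $\C$.

The meromorphic function $F\triangleq N/d$ therefore equals $(sI-A)^{-1}B$ on the resolvent set. Let $\Lambda$ list its poles, each repeated according to its order. They lie in $\sigma(A)$, and each is a zero of $d$ of at least that multiplicity. In particular they are nonzero and have no finite accumulation point.

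The function $e^{m\tau s}d(s)$ is bounded for $\re s<\omega+1$, because each $e^{\tau s}\hat v^j(s)$ is. Apply (F1) in the variable $z=\omega+1-s$. By \eqref{eq:sector}, the points $z_k=\omega+1-\lambda_k$ satisfy
\[
\frac{\re z_k}{1+|z_k|^2}\ge\frac1{2\kappa|z_k|} .
\]
Hence $\sum1/|z_k|<\infty$, and so $\sum1/|\lambda_k|<\infty$.

It remains to show that $\Lambda$ carries $B$. At a pole $\lambda$ of order $p$, write $F(s)=\sum_{l\ge-p}F_l(s-\lambda)^l$ and $F_{-p-1}=0$. The Laurent coefficients of $(F,\,sF-B)$ have their columns in the graph of $A$. This gives $(A-\lambda I)F_l=F_{l-1}$ for $-p\le l\le-1$. The columns of these $F_l$ thus lie in $\ker(A-\lambda I)^p\subset X_\Lambda$.

Let $\varphi$ be a continuous linear functional that vanishes on $X_\Lambda$, and put $g(s)\triangleq\langle\varphi,F(s)e_j\rangle$. All principal parts of $g$ vanish, so $g$ is entire. Its order is at most one by (F2). By \eqref{eq:resolvent} and continuity at $\omega$, it is bounded outside a sector of opening $2(\pi-\theta)<\pi$. By (F3) it is constant, and the constant is $0$ by \eqref{eq:resolvent}. Since $s(sI-A)^{-1}b_j\to b_j$ as $s\to+\infty$, we get $\langle\varphi,b_j\rangle=0$. The Hahn--Banach theorem gives $b_j\in X_\Lambda$.

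\section{Proof of Lemma \ref{lem:muntz}}
\label{app:muntz}
Adjoin $0$ to $\Lambda$, and multiply all functions by $e^{-(\omega+1)t}$. The exponents become $-z_i$, where $z_i=\omega+1-\lambda_i$. They satisfy \eqref{eq:sector}, and $\sum1/\re z_i<\infty$. For (a), we must bound the coefficient of $e^{-(\omega+1)t}$ by the $L^1(E)$ norm. It also suffices to prove (b) for the new functions.

For $k\ge1$, let $\mathcal P_k$ be the space of exponential polynomials whose exponents are the $-z_i$ with $\re z_i\le2^k$. Put
\[
n_k\triangleq k+\dim\mathcal P_k,\qquad h_k\triangleq2^{2-k}.
\]
Each $z_i$ contributes at most $8/\re z_i$ to $\sum_kn_kh_k$, so
\begin{equation}
\sum_kn_kh_k<\infty .
\label{eq:summable}
\end{equation}

{\em Step 1: splitting off the fast terms.}
Fix $k$ with $2^k\ge\omega+1$. Write $n=n_k$, $h=h_k$ and $\nu=\dim\mathcal P_k$. For the $\nu$ exponents of $\mathcal P_k$ put $\alpha_i\triangleq e^{-z_ih}$, so that $|\alpha_i|\le1$.

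By Chebyshev's theorem, the maximum modulus of a monic polynomial of degree $\nu$ on an interval of length $\ell$ is at least $(\ell/4)^\nu$. Apply this to $\prod_i(x-|\alpha_i|)$ on $[e^{-2},e^{-1}]$, and let $1/r$ be a point where the maximum is attained. Then $r\in[e,e^2]$ and
\begin{equation}
\prod_i\bigl|1-r|\alpha_i|\bigr|\ge\Bigl(\frac{1-e^{-1}}4\Bigr)^{\nu}\ge7^{-n}.
\label{eq:cheb}
\end{equation}
For $f\in\mathcal P_k$, let $Q_kf$ be the sum of the terms of $f$ with $r|\alpha_i|<1$. These terms have $\re z_i>2^{k-2}$, and $f-Q_kf\in\mathcal P_{k-1}$.

Fix $s\in\R$ and $t\in[s,s+h)$, and put $S\triangleq\sup_{[s,s+nh]}|f|$. The sequence $f(t+lh)$ obeys the linear recurrence with characteristic roots $\alpha_i$. Hence, for small $\zeta$,
\[
Y(\zeta)\triangleq\sum_{l\ge0}f(t+lh)\zeta^l=\frac{P(\zeta)}{\prod_i(1-\alpha_i\zeta)},
\]
where $\deg P<\nu$. The coefficients of $P$ have modulus at most $2^nS$. By \eqref{eq:cheb}, the rational function $Y$ satisfies $|Y|\le(14e^2)^nS$ on $|\zeta|=r$.

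The part of $Y$ that comes from $Q_kf$ is holomorphic on $|\zeta|\le r$. The other part has all its poles in $|\zeta|<r$ and vanishes at infinity. Therefore
\[
(Q_kf)(t+lh)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\frac{Y(\zeta)}{\zeta^{l+1}}\,d\zeta,\quad l\ge0 ,
\]
and the modulus of this value is at most $(14e^2)^ne^{-l}S$. It follows that
\begin{equation}
|(Q_kf)(t)|\le(14e^3)^ne^{-(t-s)/h}S\quad\text{for all }t\ge s .
\label{eq:split}
\end{equation}

Now let $E\subset[0,T]$ with $|E|\ge\mu$, and put
\[
\gamma\triangleq\frac{\mu}{4T},\qquad\beta\triangleq1+\log\frac{56e^7c_0}{\gamma}.
\]
Call an interval $I=[s,s+n_kh_k]$ {\em good} if $|E\cap I|\ge\gamma|I|$. On a good interval we bound $S$ by \eqref{eq:nazarov}, using $R|I|=4n_k$ and $1/|I|\le2^{n_k}$. Since $n_k\ge k$, \eqref{eq:split} gives
\begin{equation}
|(Q_kf)(t)|\le e^{-k}e^{-(t-s-\beta n_kh_k)/h_k}\int_{E\cap I}|f|
\label{eq:good}
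\end{equation}
for all $t\ge s$.

{\em Step 2: choosing the intervals.}
By \eqref{eq:summable} we can fix $k_0$, independently of $E$, such that
\[
2^{k_0-1}\ge\omega+1,\qquad\sum_{k>k_0}\beta n_kh_k\le\frac\mu4 .
\]
Let $k_1>k_0$ and $t_{k_1+1}\triangleq0$. For $k=k_1,k_1-1,\dots,k_0+1$, tile $[t_{k+1},\infty)$ by consecutive intervals of length $n_kh_k$. Let $s_k$ be the left end of the first good tile, and put $t_k\triangleq s_k+\beta n_kh_k$.

We check by induction that a good tile exists, that $t_k<T$, and that
\begin{equation}
|E\cap[t_k,T]|\ge\mu/4 .
\label{eq:left}
\end{equation}
The rejected tiles that start before $T$ do not overlap and lie in $[0,2T]$. They cover a part of $E$ of measure at most $2\gamma T=\mu/2$. The intervals $[s_l,t_l]$ have total length at most $\mu/4$. If no good tile existed at stage $k$, these two families would cover $E$ up to a null set, contradicting $|E|\ge\mu$. So a good tile exists, and $s_k<T$. The two families then cover $[0,t_k]$. Hence $|E\cap[0,t_k]|\le3\mu/4$, which gives $t_k<T$ and \eqref{eq:left}.

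{\em Step 3: proof of (a).}
Any function $f$ under consideration belongs to $\mathcal P_{k_1}$ for some $k_1>k_0$. Put $f_{k_1}\triangleq f$. For $k_0<k\le k_1$, define
\[
g_k\triangleq Q_kf_k,\qquad f_{k-1}\triangleq f_k-g_k\in\mathcal P_{k-1}.
\]
Let $H_k$ be the integral of $|f_k|$ over $E\cap[t_{k+1},T]$. By \eqref{eq:good},
\begin{equation}
|g_k(t)|\le e^{-k}e^{-(t-t_k)/h_k}H_k,\quad t\ge t_k .
\label{eq:gk}
\end{equation}
Consequently $H_{k-1}\le(1+Te^{-k})H_k$, and
\begin{equation}
H_k\le e^T\int_E|f|,\quad k_0\le k\le k_1 .
\label{eq:Hk}
\end{equation}

Apply \eqref{eq:nazarov} to $f_{k_0}$, with $I=[0,T]$ and $F=E\cap[t_{k_0+1},T]$. By \eqref{eq:left} and \eqref{eq:Hk},
\[
\sup_{[0,T]}|f_{k_0}|\le C\int_E|f| ,
\]
where $C$ does not depend on $E$, $f$ or $k_1$. The space $\mathcal P_{k_0}$ is fixed and finite-dimensional, so every coefficient of $f_{k_0}$ obeys a bound of the same form. The $g_k$ contain only terms with $\re z_i>2^{k_0-1}\ge\omega+1$. Thus $e^{-(\omega+1)t}$ has the same coefficient in $f$ as in $f_{k_0}$. This proves (a).

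{\em Step 4: proof of (b).}
Carry out Steps 1--3 with $T=\mu=\varepsilon$ and $E=[0,\varepsilon]$. The coefficient bounds give the required estimate for $f_{k_0}$. Since $t_k<\varepsilon$, \eqref{eq:gk} and \eqref{eq:Hk} give
\begin{equation}
\sup_{t\ge2\varepsilon}|g_k(t)|\le e^{\varepsilon}e^{-\varepsilon/h_k}\int_0^\varepsilon|f| .
\label{eq:tail}
\end{equation}

We extend this bound to complex arguments by interpolation. Put $h'\triangleq h_k/(32\kappa)$. By \eqref{eq:sector}, the exponents of $\mathcal P_k$ satisfy $|z_ih'|\le1/8$. So the nodes $\alpha_i'\triangleq e^{-z_ih'}$ satisfy $|\alpha_i'|\le1$ and $|\alpha_i'-1|\le1/4$. On the disk $|\zeta-1|\le1/2$, the function $\psi(\zeta)\triangleq\exp((y/h')\log\zeta)$ is holomorphic and bounded by $e^{|y|/h'}$.

Let $p(\zeta)=\sum_lp_l\zeta^l$ be the Hermite interpolant of $\psi$ at these nodes. By Cauchy's formula, a divided difference of $\psi$ of order $l$ has modulus at most $2\cdot4^le^{|y|/h'}$. The coefficients of a product of $l$ factors $\zeta-\alpha_i'$ have absolute sum at most $2^l$. Newton's form of $p$ therefore gives
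\[
\sum_l|p_l|\le8^{n_k}e^{|y|/h'}.
\]
On the finite-dimensional space $\mathcal P_k$, the operator $D=d/dt$ satisfies $e^{yD}=\psi(e^{h'D})=p(e^{h'D})$. Hence
\[
g_k(t+y)=\sum_lp_l\,g_k(t+lh').
\]
For $|y|\le\varepsilon/(64\kappa)$ we have $|y|/h'\le\varepsilon/(2h_k)$. With \eqref{eq:tail} we obtain
\[
|g_k(t+y)|\le e^{\varepsilon}\,8^{n_k}e^{-\varepsilon/(2h_k)}\int_0^\varepsilon|f|,\quad t\ge2\varepsilon .
\]
Since $n_kh_k\to0$ by \eqref{eq:summable}, the factors on the right are summable in $k$. The decomposition $f=f_{k_0}+\sum_kg_k$ now proves (b).

\section{Proof of Lemma \ref{lem:input}}
\label{app:input}
Let $\Lambda$ be as in the M\"untz condition, and put $E'\triangleq\{T-t:t\in E\}$. By Lemma~\ref{lem:muntz}(a), the map $c+f\mapsto c$, with $f\in\mathcal E(\Lambda)$, is a well-defined functional of norm at most $C(\mu)$ on a subspace of the complex space $L^1(E')$. The Hahn--Banach theorem gives a measurable function $g$ on $E'$ with $|g|\le C(\mu)$ and
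\[
\int_{E'}g\,dt=1,\qquad\int_{E'}fg\,dt=0\quad\text{for all }f\in\mathcal E(\Lambda).
\]

Let $x\in\ker\prod_{k\le n}(A-\lambda_kI)$. For every continuous linear functional $\varphi$, the function $t\mapsto\langle\varphi,e^{tA}x\rangle$ belongs to $\mathcal E(\Lambda)$. Hence $\int_{E'}g(t)e^{tA}x\,dt=0$. By continuity this holds for all $x\in X_\Lambda$, and in particular for $x=b_j$. The vectors $e^{tA}b_j$ are real, so for $x=b_j$ it also holds with $\re g$ in place of $g$. The function $v(t)\triangleq\re g(T-t)$ on $E$, extended by zero, has the required properties.

\begin{thebibliography}{99}

\bibitem{INO}
T.~Ikeda, M.~Nagahara, and S.~Ono, ``Discrete-valued control by sum-of-absolute-values optimization,'' arXiv preprint, Sep. 2015. Theorem numbers refer to this version. Journal version: {\em IEEE Trans. Autom. Control}, vol.~62, pp.~2750--2763, 2017.

\bibitem{NQN}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'c, ``Maximum hands-off control: A paradigm of control effort minimization,'' {\em IEEE Trans. Autom. Control}, vol.~61, pp.~735--747, 2016.

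\bibitem{BZ}
U.~Biccari and E.~Zuazua, ``Multilevel control by duality,'' arXiv:2109.02346, 2021.

\bibitem{APH}
F.~Arenas-Uribe, H.~A. Poonawala, and J.~B. Hoagg, ``Geometric conditions for lossless convexification in linear optimal control with discrete-valued inputs: Real-time implementation for spacecraft rendezvous,'' arXiv:2511.07711, 2025.

\bibitem{CK}
C.~Clason and K.~Kunisch, ``Multi-bang control of elliptic systems,'' {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~31, pp.~1109--1130, 2014.

\bibitem{IN}
T.~Ikeda and M.~Nagahara, ``Sparse optimal control for infinite-dimensional linear systems with applications to graphon control,'' arXiv:2507.18030, 2025.

\bibitem{MS}
V.~J. Mizel and T.~I. Seidman, ``An abstract bang-bang principle and time-optimal boundary control of the heat equation,'' {\em SIAM J. Control Optim.}, vol.~35, pp.~1204--1216, 1997.

\bibitem{WZ}
G.~Wang and C.~Zhang, ``Observability inequalities from measurable sets for some evolution equations,'' arXiv:1406.3422, 2014.

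\bibitem{BE}
P.~Borwein and T.~Erd\'elyi, ``Generalizations of M\"untz's theorem via a Remez-type inequality for M\"untz spaces,'' {\em J. Amer. Math. Soc.}, vol.~10, pp.~327--349, 1997.

\bibitem{Kah}
J.-P. Kahane, {\em Lectures on Mean Periodic Functions}. Tata Institute of Fundamental Research, 1959.

\bibitem{EN}
K.-J. Engel and R.~Nagel, {\em One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem{Naz}
F.~L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' {\em St. Petersburg Math. J.}, vol.~5, pp.~663--717, 1994.

\bibitem{CL}
X.~Chen and K.~Le Balc'h, ``Observability from measurable sets for strongly coupled parabolic systems,'' arXiv:2610.31876, 2026.

\bibitem{Lev}
B.~Ya. Levin, {\em Lectures on Entire Functions}. American Mathematical Society, 1996.

\bibitem{Sch}
L.~Schwartz, {\em \'Etude des sommes d'exponentielles}, 2nd~ed. Hermann, 1959.

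\bibitem{LR}
G.~Lebeau and L.~Robbiano, ``Contr\^ole exact de l'\'equation de la chaleur,'' {\em Comm. Partial Differential Equations}, vol.~20, pp.~335--356, 1995.

\bibitem{MRT}
S.~Micu, I.~Roventa, and M.~Tucsnak, ``Time optimal boundary controls for the heat equation,'' {\em J. Funct. Anal.}, vol.~263, pp.~25--49, 2012.

\bibitem{CES}
F.~W. Chaves-Silva, S.~Ervedoza, and D.~A. Souza, ``Switching controls for analytic semigroups and applications to parabolic systems,'' arXiv:2008.01821, 2020.

\bibitem{ABGT}
F.~Ammar Khodja, A.~Benabdallah, M.~Gonz\'alez-Burgos, and L.~de~Teresa, ``Minimal time for the null controllability of parabolic systems: The effect of the condensation index of complex sequences,'' {\em J. Funct. Anal.}, vol.~267, pp.~2077--2151, 2014.

\bibitem{Vis}
A.~Visintin, ``Strong convergence results related to strict convexity,'' {\em Comm. Partial Differential Equations}, vol.~9, pp.~439--466, 1984.

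\bibitem{FR}
H.~O. Fattorini and D.~L. Russell, ``Exact controllability theorems for linear parabolic equations in one space dimension,'' {\em Arch. Rational Mech. Anal.}, vol.~43, pp.~272--292, 1971.

\bibitem{MZ}
S.~Micu and E.~Zuazua, ``On the controllability of a fractional order parabolic equation,'' {\em SIAM J. Control Optim.}, vol.~44, pp.~1950--1972, 2006.

\end{thebibliography}

\end{document}
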